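# A SHORT CONVERGENCE PROOF FOR AUSLENDER'S PROJECTION ALGORITHM UNDER WEAK CO-COERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q. Yang showed that Auslender's projection algorithm converges for a continuous, nowhere vanishing, weakly co-coercive mapping satisfying a coercivity condition, when the step parameters are small enough and bounded away from zero. We give a short proof that uses no existence theorem and no fixed point theorem. One inequality is applied twice, first at a weighted mean of the iterates and then at a cluster point. For the Euclidean projection we obtain Yang's theorem as stated. For a general scaling matrix $G$ we obtain it with two amendments: balls are measured in the $G$-norm, and the step bound is scaled by the least eigenvalue of $G$. Counterexamples show that neither amendment can be dropped.

*Mathematics Subject Classification.* 90C30, 90C33, 65K05.

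*Key words and phrases.* Variational inequality, projection algorithm, weak co-coercivity, weighted mean.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex and let $f:C\to\mathbb R^n$. The variational inequality problem asks for a point $x\in C$ with

$$\langle f(x),y-x\rangle\ge 0\qquad\text{for all } y\in C. \tag{1.1}$$

Auslender [1] introduced a projection method for (1.1) whose step is normalized by $\|f(x)\|_2$, and Fukushima [6] gave a relaxed form of it. Both assume strong monotonicity. Without normalization, variable steps can be handled under co-coercivity ([7], [5, Algorithm 12.1.4]). Yang [9, Theorem 3.5] treated the normalized method under weak co-coercivity, where the modulus depends on the pair of points. A later convergence theorem for a variable-step projection algorithm appears in [10]; we have not had access to its text and make no comparison with it.

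The proof in [9], like the usual proof for co-coercive mappings, needs a solution before it can start, because progress is measured by the distance to that solution. Yang obtains one by applying Brouwer's theorem to a truncated problem and showing that the truncation is inactive. He then uses the fixed point form of (1.1) and firm nonexpansiveness of the projection.

We dispense with these three ingredients. The one-step estimate is written for an arbitrary point $y$ of a compact convex set. It then contains one extra term, which is affine in the iterate. *When the estimates are summed and $y$ is the weighted mean of the iterates, the extra terms cancel exactly.* Hence the steps are square summable, and existence of a solution and convergence follow together.

The boundedness argument (Lemma 3.1) is Yang's, and rests on a condition adapted from Fukushima. The estimate in Lemma 3.2 is the standard one for co-coercive mappings, except that $y$ need not be a solution. Obtaining solutions from averages goes back to Baillon [2] and Bruck [3]; see also [8]. For Krasnosel'skii–Mann iterations of a single nonexpansive mapping, existence and convergence are derived together in [4, Proposition 10]. Our contribution is the use of the mean as the test point for this algorithm, which requires no ergodic limit, together with the correction of the statement for general $G$.

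Section 2 fixes the hypotheses and the algorithm. Section 3 contains the proof, followed by the two counterexamples. Section 4 concludes.

## 2. Assumptions and Algorithm

Let $G$ be a symmetric positive definite matrix with least eigenvalue $\nu$, and put $\|v\|_G=\langle v,Gv\rangle^{1/2}$. Then

$$\nu\|v\|_2^2\le\|v\|_G^2,\qquad \nu\|G^{-1}v\|_G^2\le\|v\|_2^2 .$$

We work under the following hypotheses.

**(A)** $f$ is continuous on $C$.

**(B)** For some continuous $g:C\times C\to(0,\infty)$,
$$\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|_2^2\qquad (x,y\in C).$$

**(C)** For some $z\in C$ and $\beta,M>0$,
$$\langle f(x),x-z\rangle\ge\beta\|f(x)\|_2\qquad (x\in C,\ \|x-z\|_G\ge M).$$

**(D)** $f$ has no zero in $C$.

Define

$$K=\{x\in C:\|x-z\|_G\le M+\beta\sqrt\nu\},\qquad \xi=\min_{x,y\in K}\|f(x)\|_2\,g(x,y).$$

The set $K$ is compact and convex, and $\xi>0$.

**Remark.** In [9] the balls in (C) and in the definition of $\xi$ are Euclidean, although the estimate (3.6) there, which produces the radius $M+\beta\sqrt\nu$, is in the $G$-norm. The two versions of (C) describe the same problems, since each implies the other after $M$ is rescaled. The choice of norm does affect $\xi$; see Example 2.

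Let $P$ be the projection onto $C$ in the $G$-norm, and let $\{\rho_k\}$ be positive numbers.

**Algorithm 1.** Choose $x^1\in C$, and for $k\ge1$ compute

$$x^{k+1}=P\big[x^k-t_kG^{-1}f(x^k)\big],\qquad t_k=\frac{\rho_k}{\|f(x^k)\|_2}.$$

Write $d^k=x^{k+1}-x^k$. We use two elementary properties of $P$. The first is that $\|P[u]-y\|_G\le\|u-y\|_G$ for $y\in C$. The second is the optimality condition of the projection, which here reads

$$\langle Gd^k+t_kf(x^k),\,y-x^{k+1}\rangle\ge0\qquad(y\in C). \tag{2.1}$$

If $d^k=0$, then (2.1) says that $x^k$ solves (1.1), so we omit the stopping test.

## 3. Convergence

In the two lemmas and the theorem we assume (A)–(D) and

$$\inf_k\rho_k>0,\qquad \sup_k\rho_k\le\beta\nu,\qquad \sup_k\rho_k<2\nu\xi. \tag{3.1}$$

Put $\delta=1-\sup_k\rho_k/(2\nu\xi)>0$.

**Lemma 3.1.** *There is an $N$ such that $x^k\in K$ for all $k\ge N$.*

**Proof.** Let $s=t_kG^{-1}f(x^k)$. Then $\|s\|_G\le\rho_k/\sqrt\nu\le\beta\sqrt\nu$ and $\|x^{k+1}-z\|_G\le\|x^k-z-s\|_G$. If $\|x^k-z\|_G<M$, the triangle inequality gives $x^{k+1}\in K$. Otherwise (C) gives

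$$\|x^{k+1}-z\|_G^2\le\|x^k-z\|_G^2-2\beta\rho_k+\rho_k^2/\nu\le\|x^k-z\|_G^2-\beta\rho_k .$$

Since $\inf\rho_k>0$, the second case cannot occur for every $k$, so the sequence enters $K$. In both cases $x^k\in K$ implies $x^{k+1}\in K$. ∎

**Lemma 3.2.** *For all $k\ge N$ and all $y\in K$,*

$$\delta\|d^k\|_G^2+2t_k\langle f(y),x^{k+1}-y\rangle\le\|x^k-y\|_G^2-\|x^{k+1}-y\|_G^2. \tag{3.2}$$

**Proof.** By (2.1), the right side of (3.2) satisfies

$$\|x^k-y\|_G^2-\|x^{k+1}-y\|_G^2=\|d^k\|_G^2-2\langle Gd^k,x^{k+1}-y\rangle\ge\|d^k\|_G^2+2t_k\langle f(x^k),x^{k+1}-y\rangle .$$

It remains to replace $f(x^k)$ by $f(y)$. Put $a=f(x^k)-f(y)$ and $\gamma=g(x^k,y)$, so that $t_k/\gamma\le\rho_k/\xi$. Using (B) and completing the square, we get

$$2t_k\langle a,x^{k+1}-y\rangle\ge2t_k\big(\gamma\|a\|_2^2+\langle a,d^k\rangle\big)\ge-\frac{t_k}{2\gamma}\|d^k\|_2^2\ge-(1-\delta)\|d^k\|_G^2 .\qquad∎$$

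**Theorem 3.3.** *Under (A)–(D) and (3.1), problem (1.1) has a solution, and every sequence generated by Algorithm 1 converges to a solution.*

**Proof.** Fix $m\ge N$ and sum (3.2) over $N\le k\le m$ with

$$y=\frac{\sum_{k=N}^m t_kx^{k+1}}{\sum_{k=N}^m t_k}\in K .$$

Since $\sum_{k=N}^m t_k(x^{k+1}-y)=0$, the terms containing $f(y)$ cancel. The right side telescopes, and therefore

$$\delta\sum_{k=N}^m\|d^k\|_G^2\le\|x^N-y\|_G^2\le4(M+\beta\sqrt\nu)^2 .$$

Hence $d^k\to0$. Also $t_k\ge\inf_j\rho_j/\max_K\|f\|_2>0$ for $k\ge N$, so $d^k/t_k\to0$.

Let $\bar x\in K$ be the limit of a subsequence of $\{x^k\}$. Dividing (2.1) by $t_k$ and passing to the limit along this subsequence gives $\langle f(\bar x),y-\bar x\rangle\ge0$ for all $y\in C$. Thus $\bar x$ solves (1.1).

Now take $y=\bar x$ in (3.2). The left side is nonnegative, so $\|x^k-\bar x\|_G$ is nonincreasing for $k\ge N$. It tends to $0$ along a subsequence, and hence $x^k\to\bar x$. ∎

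**Remark.** The step rule of [9, Theorem 3.5] is

$$\inf_k\rho_k>0,\qquad\rho_k\le\min\{\beta\nu,\xi\}. \tag{3.3}$$

It implies (3.1) whenever $\nu>1/2$. For every $G$, it implies (3.1) once $\xi$ is replaced by $\nu\xi$.

For $G=I$, Theorem 3.3 therefore contains Yang's theorem exactly as printed. The same holds for $G=\nu I$ with $\nu\ge1$. Indeed, the Euclidean form of (C) with radius $M$ is then our (C) with radius $M\sqrt\nu$. The resulting set $K$ has Euclidean radius $M+\beta\le M+\beta\sqrt\nu$, so our $\xi$ is at least Yang's.

For arbitrary $G$ the printed statement is false, for two independent reasons. The following examples exhibit them. They play no part in the proof above.

**Example 1** (the step bound must involve $\nu$). Let $0<\nu<1/2$ and take

$$G=\nu I,\qquad C=\mathbb R\times\{0\},\qquad f(u,0)=(u,1)^T .$$

Conditions (A), (B) and (D) hold with $g\equiv1$. Let $z=0$, $\beta=1/\nu$ and $M=\beta+1$. For $|u|\ge M$ we have $u^2\ge\beta(|u|+1)\ge\beta\|f(u,0)\|_2$, so (C) holds in either norm. In either norm $\xi=1$, so $\rho_k\equiv1$ satisfies (3.3). The iteration is

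$$u\mapsto u-\frac{u}{\nu\sqrt{1+u^2}} .$$

It interchanges the two nonzero numbers $u$ with $\sqrt{1+u^2}=1/(2\nu)$, and so fails to converge from either of them. Since $\rho_k/(\nu\xi)=1/\nu$ can be any number greater than $2$, the constant $2$ in (3.1) cannot be increased.

**Example 2** (the balls cannot be Euclidean, even when $\nu=1$). We build a rotating field whose iterates lose very little inside the Euclidean ball and are pushed outward beyond it. Take

$$G=\operatorname{diag}(1,4,1),\qquad C=\{(u,v,0):u^2+4v^2\le1\},\qquad z=(-\tfrac14,-\tfrac14,0).$$

For $0\le\varepsilon\le1/4$ let $F_\varepsilon(u,v,0)=(\varepsilon u-2v,\ 2u+4\varepsilon v,\ 0)$. On the plane of $C$ this linear map satisfies $\langle F_\varepsilon(x),x\rangle\ge\varepsilon\|x\|_2^2$ and $\|F_\varepsilon(x)\|_2\le3\|x\|_2$. Write $r(x)=\|x-z\|_2$ and $R=\max_Cr$.

*The data.* Let $p=(u,v,0)$ maximize $r$ on $C$. Reflection in the axes shows that $u,v\ge0$. Optimality gives $p-z=\mu(u,4v,0)$ with $\mu>0$, which forces $u,v>0$. Hence $\langle F_0(p),p-z\rangle=6\mu uv>0$. By compactness there are $0<M<R$ and $c>0$ such that, for all small $\varepsilon$,

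$$\langle F_\varepsilon(x),x-z\rangle\ge2c\qquad(x\in C,\ r(x)\ge M).$$

Fix $M<M_1<M_2<R$. Let $\beta>0$ be sufficiently small and put $\varepsilon=9\beta^2/c$. Choose a Lipschitz function $h:C\to[1,c/\beta]$ equal to $c/\beta$ where $r\le M_1$ and to $1$ where $r\ge M_2$. Set

$$f(x)=F_\varepsilon(x)+(0,0,h(x)).$$

*The hypotheses.* Conditions (A) and (D) are clear. The Euclidean form of (C) holds because $\beta\|f\|_2\le3\beta+c\le2c$. The mapping $f$ is strongly monotone and Lipschitz on $C$, so (B) holds with a constant $g_0\in(0,\varepsilon/9]$. For pairs of points with $r\le M_1$, it holds with the constant $\varepsilon/9$. We may therefore take

$$g(x,y)=g_0+(\varepsilon/9-g_0)\chi(x)\chi(y),$$

where $\chi:C\to[0,1]$ is continuous, equals $1$ for $r\le M+\beta$, and vanishes for $r\ge M_1$. On the Euclidean ball $r\le M+\beta$ this gives $\xi\ge(c/\beta)(\varepsilon/9)=\beta$. Thus $\rho_k\equiv\beta$ satisfies both (3.3) and (3.1), with the Euclidean $\xi$. The origin solves (1.1), and it is the only solution by strong monotonicity.

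*The iteration.* In the coordinate $w=u+2iv$, the set $C$ is the unit disc. One step multiplies $w$ by $m_k=1-t_k(\varepsilon+i)$, and rescales the product to modulus $1$ if it has left the disc. We have $\beta/(3+c/\beta)\le t_k\le\beta$, and $t_k\ge\beta/4$ where $h=1$. For small $\beta$, the step turns $w$ clockwise through an angle $\varphi_k\in[t_k/2,2t_k]$. From $|m_k|^2=(1-t_k\varepsilon)^2+t_k^2$ we obtain

$$\log|m_k|\ge-4\varepsilon\varphi_k\ \text{ for all }k,\qquad \log|m_k|\ge\beta\varphi_k/64\ \text{ if } h(x^k)=1 .$$

The region $r\ge M_2$ contains a sector $S=\{e^{-\eta}\le|w|\le1,\ \arg w\in J\}$, where $J$ is an arc of length $\eta>0$ independent of $\beta$.

Start with $|w_1|=1$, and suppose that $j$ is the last index with $|w_j|=1$. Then no rescaling occurs from step $j$ on. Choose $l$ with $4\pi\le\varphi_j+\dots+\varphi_{l-1}\le5\pi$. For $j\le k\le l$ we have $\log|w_k|\ge-20\pi\varepsilon\ge-\eta$. The argument of $w_k$ sweeps across $J$, so the steps starting in $S$ account for a total angle of at least $\eta-2\beta\ge\eta/2$. Consequently, for small $\beta$,

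$$\log|w_l|\ge\frac{\beta\eta}{128}-\frac{180\pi\beta^2}{c}>0,$$

which is impossible. So $|w_k|=1$ for infinitely many $k$, and the iterates do not converge to the solution.

## 4. Conclusion

Under (A)–(D) and (3.1), the convergence of Auslender's algorithm follows from the boundedness of the iterates and the single inequality (3.2). Testing that inequality at a weighted mean removes the need for a solution in advance, so the solvability of (1.1) becomes a consequence of the analysis. The practical limitation noted in [9] remains: an admissible $\rho_k$ still depends on $g$, $\beta$ and $M$.
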